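\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\uu}{\mathbf{u}}

\begin{document}

\title{Sharp Large Deviations for Mismatched Guesswork\\ of Sources with Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A string is drawn from a source $\mu$, and candidates are tried in decreasing order of their probability under a model $\nu$. For a class of memoryless pairs, the logarithm of the number of guesses is known to obey a large deviation principle (LDP). We determine the tail probabilities beyond their exponents, and we allow memory. Let $\mu$ and $\nu$ have full support on a finite alphabet $\cX$ and exponentially fading memory, as positive Markov and hidden Markov sources do, and let $\nu$ be non-flat. At every atypical rate $t$ strictly between the residual entropy $t_0$ of $\nu$ and $\log|\cX|$, the tail at $e^{nt}$ has order $n^{-(1+J'(t))/2}e^{-nJ(t)}$, where $J$ is the rate function. We find the exact constant when $\nu$ is non-lattice. For memoryless pairs with lattice $\nu$ and lexicographic ties we find the exact periodic factor, which involves a singular function unless $\mu$ is a tilt of $\nu$. The full LDP holds whenever $t_0=0$. With lexicographic ties, it holds for all memoryless pairs of full support, and along residue classes of $n$ for all pairs of positive Markov chains. An example shows that the residue classes are needed. We apply the results to moments and to one-to-one codes.
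\end{abstract}

\section{Introduction}
Let a string $X^n$ over a finite alphabet $\cX$ be drawn from a source $\mu$. A guesser who believes the source to be $\nu$ lists all strings in decreasing order of $\nu$-probability. The position $G_\nu(X^n)$ of the true string in this list is the mismatched guesswork. The matched case $\nu=\mu$ goes back to Massey~\cite{massey} and to Ar{\i}kan~\cite{arikan}, who expressed the growth rates of its moments through R\'enyi entropies.

Those growth rates were extended to sources with memory in~\cite{malone,pfister,hanawal}. Christiansen and Duffy~\cite{cd} obtained an LDP for matched guesswork, and Beirami {\em et al.}~\cite{beirami} described its rate function by tilted distributions. Recent treatments by the method of types include~\cite{girish,cohen}. For matched memoryless sources, finer estimates are known in the equivalent language of fixed-length source coding~\cite{longo,hayashi}. Under mismatch, Sundaresan~\cite{sundaresan} bounded the moments, Mariona {\em et al.}~\cite{mariona} studied the mean at finite length, and Miyamoto {\em et al.}~\cite{miyamoto} computed exponents for noise-guessing decoders on memoryless channels.

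The closest work is that of Salamatian, Liu, Beirami and M\'edard~\cite{slbm}, who proved an LDP for mismatched guesswork. Their theorem concerns memoryless $\mu$ and $\nu$ of full support, each with a unique most likely and a unique least likely letter. It also requires the projection of $\mu$ on the tilted family of $\nu$ to be a positive tilt. It determines probabilities up to a factor $e^{o(n)}$.

Here we sharpen that theorem and widen its scope. We work with sources of full support and exponentially fading memory, and make no assumption on the projection. The model $\nu$ has a span $d\ge0$ and a residual entropy $t_0\ge0$; in the setting of~\cite{slbm}, $t_0=0$. Our results are the following.
\begin{itemize}
\item For non-flat $\nu$, any tie-breaking rule, and atypical $t\in(t_0,\log|\cX|)$, we find the tail at $e^{nt}$ up to a factor $1+o(1)$ if $d=0$, and up to an explicit bounded factor if $d>0$. We also prove the LDP above $t_0$ (Theorem~\ref{thm:main}).
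\item For memoryless pairs with $d>0$ and lexicographic ties, we find the bounded factor exactly (Theorem~\ref{thm:lattice}). Strings tied under $\nu$ need not be equally likely under $\mu$, and this brings a singular function into the answer.
\item For positive Markov chains with lexicographic ties, we prove the LDP on all of $[0,\log|\cX|]$ along each residue class of $n$ modulo some period. For memoryless pairs the period is one (Theorem~\ref{thm:markov}). For Markov chains, the LDP along the whole sequence can fail under every tie-breaking rule (Proposition~\ref{prop:example}).
\end{itemize}

Several of our tools are classical. We use the change of measure of Bahadur and Ranga Rao~\cite{br}, the transfer operator approach to local limit theorems~\cite{gh,pp}, and Selberg's extremal functions~\cite{vaaler}. The passage from log-probabilities to guesswork is in the spirit of~\cite{hanawal,beirami}, and the LDP for the log-probability itself is known for more general pairs of sources~\cite{cuneo}. The singular functions are of the kind studied by Salem~\cite{salem}. Below $t_0$ we compute ranks with a finite automaton, as is done for numeration systems on regular languages~\cite{rigo}.

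As in~\cite{slbm}, the results apply to one-to-one codes designed for the wrong source. That paper found the limiting rate of such a code. Under the hypotheses of Theorem~\ref{thm:main}, and when this rate is below $\log|\cX|$, we find the mean and the quantiles of the codeword length to within $O(1)$.

Section~\ref{sec:background} sets up the sources and proves the analytic lemmas. Section~\ref{sec:known} recalls the memoryless LDP. Section~\ref{sec:main} contains the main theorem and its consequence for moments. Section~\ref{sec:ties} treats the two regimes in which ties matter, Section~\ref{sec:codes} treats one-to-one codes, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}
\subsection{Notation}
The alphabet $\cX$ is finite and totally ordered, with $|\cX|\ge2$. Logarithms are natural unless a base is shown. A source $\eta$ is the law of an $\cX$-valued process, which need not be stationary. For a finite string $x$ of length $|x|$, we write $\eta(x)$ for the probability that the process begins with $x$, and $\eta(a|x)=\eta(xa)/\eta(x)$. The uniform memoryless source is $\uu$. Entropy and relative entropy are $H(\cdot)$ and $D(\cdot\|\cdot)$, and $\Phi$ is the standard normal distribution function.

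Put $L(x)=-\log\nu(x)$. A guessing order is a bijection $G_\nu:\cX^n\to\{1,\dots,|\cX|^n\}$ such that $L(x)<L(y)$ implies $G_\nu(x)<G_\nu(y)$. Unless we say otherwise, ties are broken by an arbitrary rule, which may depend on $n$. We write
\[
L_n=L(X^n),\qquad G_n=G_\nu(X^n),\qquad g_n=\tfrac1n\log G_n .
\]
Let $N_n(\ell)$ and $N_n(\ell^-)$ count the strings of length $n$ with $L\le\ell$ and with $L<\ell$. Then
\begin{equation}\label{eq:sandwich}
N_n(L(x)^-)<G_\nu(x)\le N_n(L(x)).
\end{equation}
Probabilities and expectations without a subscript refer to $\mu$. All LDPs have speed $n$.

\subsection{Sources and tilts}
Every source in this paper satisfies the following condition.
\begin{assumption}[fading memory]\label{as:fading}
The source $\eta$ gives positive probability to every finite string, and there are $C<\infty$ and $\theta\in(0,1)$ such that
\[
|\log\eta(a|xw)-\log\eta(a|x'w)|\le C\theta^{|w|}
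\]
for all letters $a$ and all, possibly empty, strings $x,x',w$.
\end{assumption}
Taking $w$ empty shows that the conditional probabilities are bounded away from zero. The assumption holds for \emph{positive Markov chains}, by which we mean time-homogeneous chains of any finite order that give every string positive probability. It also holds for finite hidden Markov sources with positive transition and emission probabilities, because the filter recursion contracts Hilbert's projective metric by Birkhoff's theorem~\cite[Ch.~3]{seneta}.

\begin{definition}[span]
For a nonempty string $w$, let $\lambda(w)=\lim_k L(w^k)/k$, where $w^k$ is $w$ repeated $k$ times. Let $\Gamma$ be the closed subgroup of $\RR$ generated by the differences $\lambda(w)-\lambda(w')$ with $|w|=|w'|$. We call $\nu$ \emph{flat} if $\Gamma=\{0\}$, \emph{lattice} with span $d>0$ if $\Gamma=d\ZZ$, and \emph{non-lattice}, with span $d=0$, if $\Gamma=\RR$.
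\end{definition}
The limits exist by Assumption~\ref{as:fading}. For memoryless $\nu$, the group $\Gamma$ is generated by the numbers $\log(\nu(a)/\nu(a'))$. In that case only the uniform distribution is flat, and almost every distribution on three or more letters is non-lattice. We read $2\pi/d$ as $\infty$ when $d=0$.

\begin{lemma}[partition function]\label{lem:partition}
Let $\nu$ be non-flat, let $\eta$ be a source, and put $Z_n(z)=\EE_\eta[e^{zL_n}]$. There are functions $K_\eta$ and $c_\eta$, analytic near the real axis and real on it, with $K_\eta''>0$ and $c_\eta>0$ on $\RR$, such that the following hold for every compact $B\subset\RR$.
\begin{enumerate}
\item[(a)] For some $\delta>0$ and $\kappa<1$, we have $Z_n(z)=e^{nK_\eta(z)}(c_\eta(z)+O(\kappa^n))$ uniformly for $\operatorname{Re}z\in B$ and $|\operatorname{Im}z|\le\delta$.
\item[(b)] Whenever $0<\delta<\Xi<2\pi/d$, there is $\kappa<1$ such that $Z_n(\beta+i\xi)=O(\kappa^ne^{nK_\eta(\beta)})$ uniformly for $\beta\in B$ and $\delta\le|\xi|\le\Xi$.
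\end{enumerate}
\end{lemma}
\begin{proof}
For an infinite sequence $\omega=(\omega_0,\omega_1,\dots)$, let $f_\eta(\omega)=\lim_k\log\eta(\omega_0|\omega_k\cdots\omega_1)$. The $k$-th term is within $C\theta^k$ of the limit. Hence $f_\eta$ lies in the Banach space of H\"older functions whose oscillation on cylinders of length $k$ is $O(\theta^k)$. On this space define
\[
f_z=f_\eta-zf_\nu,\qquad (\cR_zg)(\omega)=\sum_{a\in\cX}e^{f_z(a\omega)}g(a\omega).
\]
We use three facts from~\cite[Theorems 2.2 and 4.5, Propositions 4.6 and 4.12]{pp}.
\begin{enumerate}
\item[(i)] For real $\beta$, the operator $\cR_\beta$ has a simple eigenvalue $e^{K(\beta)}$ with a strictly positive eigenfunction, and the rest of its spectrum lies in a smaller disc. Consequently, for $z$ near any real point, $\cR_z^j1=e^{jK(z)}(\psi_z+O(\kappa^j))$ with $\kappa<1$, where $K(z)$ and the function $\psi_z$ are analytic in $z$.
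\item[(ii)] $K''(\beta)>0$ unless $f_\nu$ is cohomologous to a constant.
\item[(iii)] The spectral radius of $\cR_{\beta+i\xi}$ is less than $e^{K(\beta)}$ unless $e^{i\xi f_\nu}$ is a constant multiple of $(M\circ\mathrm{shift})/M$ for a continuous function $M$ of modulus one.
\end{enumerate}
The sum of $-f_\nu$ over one period of the periodic sequence formed from the reversal of $w$ is $\lambda(w)$. The exception in (ii) would therefore make $\nu$ flat. The exception in (iii) would give $\xi\Gamma\subset2\pi\ZZ$, which is impossible for $0<|\xi|<2\pi/d$. We set $K_\eta=K$.

It remains to pass from infinite pasts to finite ones. Fix a sequence $\omega^*$. For $x\in\cX^n$, let $\bar x=(x_n,\dots,x_1,\omega^*)$ and $W_z(x)=\eta(x)e^{zL(x)}$. Uniformly for bounded $z$,
\begin{equation}\label{eq:step}
W_z(xa)=W_z(x)\exp\{f_z(a\bar x)+O(\theta^n)\}.
\end{equation}
The errors are summable. So, for real $\beta$, the ratio of $Z_n(\beta)$ to $(\cR_\beta^n1)(\omega^*)$, and hence to $e^{nK(\beta)}$, is bounded above and away from zero, locally uniformly in $\beta$.

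Define linear functionals $m_n(g)=\sum_{x\in\cX^n}W_z(x)g(\bar x)$ and $e_n(g)=m_{n+1}(g)-m_n(\cR_zg)$. By \eqref{eq:step}, $|e_n(g)|\le C\theta^ne^{nK(\operatorname{Re}z)}\|g\|_\infty$. Telescoping gives
\begin{equation}\label{eq:telescope}
Z_n(z)=m_n(1)=(\cR_z^n1)(\omega^*)+\sum_{k=0}^{n-1}e_k(\cR_z^{n-1-k}1).
\end{equation}
In a small neighborhood of a real point, after increasing $\kappa<1$, we have $\theta e^{K(\operatorname{Re}z)-\operatorname{Re}K(z)}\le\kappa$. Inserting (i) into \eqref{eq:telescope} then yields
\[
e^{-nK(z)}Z_n(z)=\psi_z(\omega^*)+\sum_{k=0}^\infty e^{-(k+1)K(z)}e_k(\psi_z)+O(n\kappa^n).
\]
The series converges uniformly, so the main term is an analytic function $c_\eta(z)$. It is positive on $\RR$ by the bound on $Z_n(\beta)$ above. Covering $B$ by finitely many neighborhoods and increasing $\kappa$ proves (a).

For each $z$ in the compact set of (b), fact (iii) gives a $j$ with $\|\cR_z^j\|<e^{jK(\operatorname{Re}z)}$, and this inequality persists near $z$. By compactness, $\|\cR_z^n\|\le C\kappa^ne^{nK(\operatorname{Re}z)}$ on the whole set, for some $\kappa<1$. Now \eqref{eq:telescope} proves (b).
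\end{proof}

For real $\beta$, the tilt of $\eta$ is the law $\QQ_\beta(x)=\eta(x)e^{\beta L(x)}/Z_n(\beta)$ on $\cX^n$. When $d>0$, we write $b_\alpha=1/(e^{\alpha d}-1)$ for $\alpha>0$.

\begin{lemma}[tails of the log-probability]\label{lem:tails}
In the setting of Lemma~\ref{lem:partition}, put $V=K_\eta''(\beta)$ and
\[
\phi_n(\ell)=\exp\Big\{-\frac{(\ell-nK_\eta'(\beta))^2}{2nV}\Big\},\qquad
R_n(\ell)=\frac{c_\eta(\beta)\,e^{nK_\eta(\beta)-\beta\ell}}{\sqrt{2\pi nV}} .
\]
\begin{enumerate}
\item[(a)] Under $\QQ_\beta$, the variable $(L_n-nK_\eta'(\beta))/\sqrt{nV}$ converges in law to a standard normal variable.
\item[(b)] Uniformly for $\ell\in\RR$ and for $\beta$ in compact subsets of $\RR\setminus\{0\}$,
\[
\PP_\eta\big(\beta(L_n-\ell)\ge0\big)=\frac{R_n(\ell)}{|\beta|}\big(\vartheta\,\phi_n(\ell)+o(1)\big),
\]
where $\vartheta=\vartheta(n,\ell,\beta)$ satisfies $|\log\vartheta|\le|\beta|d$. The same holds with strict inequality in the event.
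\item[(c)] Let $\nu$ be memoryless with $d>0$, and let $a$ be a letter. For fixed $\beta$, uniformly for $\ell\in nL(a)+d\ZZ$,
\begin{align*}
\PP_\eta(L_n=\ell)&=d\,R_n(\ell)\big(\phi_n(\ell)+o(1)\big),\\
\PP_\eta\big(\beta(L_n-\ell)>0\big)&=d\,R_n(\ell)\big(b_{|\beta|}\phi_n(\ell)+o(1)\big)\qquad(\beta\ne0).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi_n(\xi)=e^{-i\xi nK_\eta'(\beta)}Z_n(\beta+i\xi)/Z_n(\beta)$ be the characteristic function of $L_n-nK_\eta'(\beta)$ under $\QQ_\beta$. By Lemma~\ref{lem:partition}(a) and Taylor's formula, $\chi_n(\xi/\sqrt n)\to e^{-V\xi^2/2}$, which proves (a). The same expansion gives $|\chi_n(\xi)|\le Ce^{-nV\xi^2/4}$ for $|\xi|\le\delta$, if $\delta$ is small. By Lemma~\ref{lem:partition}(b), $\chi_n$ is exponentially small on $\delta\le|\xi|\le\Xi$, for any $\Xi<2\pi/d$.

Write $y=\ell-nK_\eta'(\beta)$. For a continuous function $\psi$ on $[-\Xi,\Xi]$, rescaling $\xi$ by $\sqrt n$ and using dominated convergence gives
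\begin{equation}\label{eq:fourier}
\frac{\sqrt{2\pi nV}}{2\pi}\int_{-\Xi}^{\Xi}\psi(\xi)\chi_n(\xi)e^{-i\xi y}\,\mathrm{d}\xi=\psi(0)\phi_n(\ell)+o(1),
\end{equation}
uniformly in $\ell$ and locally uniformly in $\beta$. The left side is also at most $C\|\psi\|_\infty$ in modulus.

For a bounded interval $\mathcal I$, Selberg's construction~\cite{vaaler} gives continuous integrable functions $S_-\le\mathbf 1_{\mathcal I}\le S_+$ with $\int S_\pm=|\mathcal I|\pm2\pi/\Xi$, whose transforms $\hat S_\pm(\xi)=\int S_\pm(v)e^{-i\xi v}\mathrm{d}v$ vanish outside $[-\Xi,\Xi]$. We apply \eqref{eq:fourier} to $\psi=\hat S_\pm$ and let $\Xi\uparrow2\pi/d$. This gives
\begin{equation}\label{eq:local}
(|\mathcal I|-d)_+\,\phi_n(\ell)-o(1)\le\sqrt{2\pi nV}\;\QQ_\beta(L_n-\ell\in\mathcal I)\le(|\mathcal I|+d)\,\phi_n(\ell)+o(1).
\end{equation}
Since $\|\hat S_+\|_\infty\le\int S_+$, the middle term is at most $C(1+|\mathcal I|)$ for all $\mathcal I$. Undoing the tilt,
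\[
\PP_\eta\big(\beta(L_n-\ell)\ge0\big)=Z_n(\beta)e^{-\beta\ell}\int_0^\infty|\beta|e^{-|\beta|v}\,\QQ_\beta\big(0\le\operatorname{sgn}(\beta)(L_n-\ell)\le v\big)\,\mathrm{d}v .
\]
Part (b) follows from \eqref{eq:local} by dominated convergence, because
\[
\int_0^\infty|\beta|e^{-|\beta|v}(v-d)_+\,\mathrm{d}v=\frac{e^{-|\beta|d}}{|\beta|},\qquad
\int_0^\infty|\beta|e^{-|\beta|v}(v+d)\,\mathrm{d}v\le\frac{e^{|\beta|d}}{|\beta|}.
\]
Half-open intervals give the version with strict inequality.

In (c), $L_n$ takes values in $nL(a)+d\ZZ$. Fourier inversion on this lattice, together with \eqref{eq:fourier} for $\Xi=\pi/d$ and $\psi\equiv d$, gives the first formula. The second follows by summing the first over $\ell+jd\operatorname{sgn}\beta$, $j\ge1$, since $\phi_n$ has Lipschitz constant $O(n^{-1/2})$.
\end{proof}

\subsection{Geometry}
Let $\nu$ be non-flat. We use the lemmas with $\eta=\mu$ to compute probabilities, and with $\eta=\uu$ to count strings. Put $K=K_\mu$, $c=c_\mu$, $\Lambda(\alpha)=\log|\cX|+K_\uu(-\alpha)$ and $\bar c(\alpha)=c_\uu(-\alpha)$. Thus
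\[
\sum_{x\in\cX^n}\nu(x)^\alpha\sim\bar c(\alpha)e^{n\Lambda(\alpha)},\qquad
\sum_{x\in\cX^n}\mu(x)\nu(x)^{-\beta}\sim c(\beta)e^{nK(\beta)}.
\]
For memoryless sources these are equalities with $c=\bar c=1$. For Markov chains, all four functions come from the Perron roots and vectors of the transition matrices with entries $\nu(a|x)^\alpha$ and $\mu(a|x)\nu(a|x)^{-\beta}$, and from the initial laws. For $\alpha>0$, Lemma~\ref{lem:tails}(b) reads
\begin{equation}\label{eq:count}
N_n(\ell)=\frac{\bar c(\alpha)\,e^{n\Lambda(\alpha)+\alpha\ell}}{\alpha\sqrt{2\pi n\Lambda''(\alpha)}}
\Big(\vartheta\exp\Big\{-\frac{(\ell+n\Lambda'(\alpha))^2}{2n\Lambda''(\alpha)}\Big\}+o(1)\Big),\qquad|\log\vartheta|\le\alpha d,
\end{equation}
and likewise for $N_n(\ell^-)$.

Since $|\log\mu(x)-\log\uu(x)|\le C|x|$, the difference $K-K_\uu$ is bounded. Hence $K'$ and $-\Lambda'$ have the same range, an open interval $(h_-,h_+)$, which is bounded because $0\le L_n\le Cn$. The typical values of $L_n/n$ under $\mu$ and under $\uu$ are $h_\mu=K'(0)$ and $h_\uu=-\Lambda'(0)$. Define
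\[
I(h)=\sup_{\beta\in\RR}\{\beta h-K(\beta)\}\quad(h\in\RR),\qquad
s(h)=\inf_{\alpha\ge0}\{\Lambda(\alpha)+\alpha h\}\quad(h\ge h_-).
\]
If $h=-\Lambda'(\alpha)$ with $\alpha>0$, then $s(h)=\Lambda(\alpha)+\alpha h$ and $s'(h)=\alpha$. So \eqref{eq:count} gives
\begin{equation}\label{eq:logcount}
\log N_n(nh)=ns(h)-\tfrac12\log n+O(1),
\end{equation}
locally uniformly for $h\in(h_-,h_\uu)$, and likewise for $N_n((nh)^-)$. In particular $s\ge0$.

\begin{definition}[residual entropy]
The residual entropy of a non-flat $\nu$ is $t_0=s(h_-)=\lim_{h\downarrow h_-}s(h)$. For flat $\nu$ we set $t_0=\log|\cX|$.
\end{definition}
If $\nu$ is memoryless with $m$ most likely letters, then $t_0=\log m$. If $\nu$ is Markov, $t_0$ is the entropy of the subgraph formed by the cycles of least mean cost, where a transition costs $-\log\nu(a|x)$; see the proof of Theorem~\ref{thm:markov}.

The function $s$ increases strictly from $t_0$ to $\log|\cX|$ on $[h_-,h_\uu]$ and is constant afterwards. We set $s(h)=t_0$ for $h<h_-$, so that $s$ is uniformly continuous on $\RR$. For $t\in[t_0,\log|\cX|]$, let
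\begin{equation}\label{eq:J}
J(t)=\inf\{I(h):s(h)=t\}.
\end{equation}
For $t$ in the interior of this interval, there are unique $\alpha=\alpha(t)>0$ and $\beta=\beta(t)\in\RR$ with
\begin{equation}\label{eq:params}
\Lambda(\alpha)-\alpha\Lambda'(\alpha)=t,\qquad K'(\beta)=-\Lambda'(\alpha)=:h(t).
\end{equation}
Then $J(t)=\beta h(t)-K(\beta)$ and $J'(t)=\beta/\alpha$. We call $t$ \emph{atypical} if $\beta(t)\ne0$, which excludes at most one value. Finally, $I$ is convex and lower semicontinuous, and is infinite to the left of $h_-$. Therefore $J(t_0)=I(h_-)=\lim_{t\downarrow t_0}J(t)$.

\section{Memoryless Guesswork}\label{sec:known}
We recall the result to be improved. For distributions $\mu$ and $\nu$ on $\cX$, let $T(\nu,\alpha)$ and $T(\nu,\mu,\alpha)$ be the distributions proportional to $\nu^\alpha$ and to $\mu\nu^\alpha$, as in~\cite{slbm}. Write
\begin{equation}\label{eq:tilts}
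\tau=T(\nu,\alpha),\qquad\gamma=T(\nu,\mu,-\beta).
\end{equation}
For memoryless sources, \eqref{eq:params} says that $H(\tau)=t$ and that $\tau$ and $\gamma$ have the same cross entropy with respect to $\nu$. It gives $J(t)=D(\gamma\|\mu)$. The projection of $\mu$ on the tilted family of $\nu$ is $T(\nu,\alpha_*)$, where $-\Lambda'(\alpha_*)=h_\mu$. It is a positive tilt exactly when $h_\mu<h_\uu$.

\begin{theorem}[{\cite[Theorem 2]{slbm}}]\label{thm:old}
Let $\mu$ and $\nu$ be memoryless with full support, each with a unique most likely and a unique least likely letter, and let $h_\mu<h_\uu$. Then $g_n$ satisfies the LDP with rate function $J(t)=D(\gamma\|\mu)$.
\end{theorem}
The choice $\nu=\mu$ gives the matched LDP in the form found in~\cite{beirami}. The idea that one tilted family governs the rank and another governs the probability is due to~\cite{slbm}. In our setting these two roles are played by $\Lambda$ and $K$. Theorem~\ref{thm:old} is not used in the proofs below.

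\section{Mismatched Guesswork with Memory}\label{sec:main}
For atypical $t\in(t_0,\log|\cX|)$, with $\alpha$ and $\beta$ as in \eqref{eq:params}, the tail of interest is
\[
P_n(t)=\begin{cases}\PP(G_n>e^{nt}),&\beta>0,\\ \PP(G_n\le e^{nt}),&\beta<0.\end{cases}
\]
We compare it with
\begin{equation}\label{eq:A}
A_n(t)=\frac{c(\beta)}{|\beta|\sqrt{2\pi K''(\beta)}}
\left(\frac{\bar c(\alpha)}{\alpha\sqrt{2\pi\Lambda''(\alpha)}}\right)^{\beta/\alpha}
n^{-(1+J'(t))/2}\,e^{-nJ(t)} .
\end{equation}

\begin{theorem}[sharp large deviations for mismatched guesswork]\label{thm:main}
Let $\mu$ and $\nu$ satisfy Assumption~\ref{as:fading}, let $\nu$ be non-flat with span $d$, and let ties be broken arbitrarily.
\begin{enumerate}
\item[(a)] Uniformly on compact sets of atypical $t\in(t_0,\log|\cX|)$,
\[
\Big|\log\frac{P_n(t)}{A_n(t)}\Big|\le2|\beta|d+o(1).
\]
In particular, $P_n(t)=(1+o(1))A_n(t)$ if $\nu$ is non-lattice.
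\item[(b)] The sequence $\max\{t_0,g_n\}$ satisfies the LDP on $[t_0,\log|\cX|]$ with rate function $J$. In particular, $g_n$ satisfies it if $t_0=0$.
\end{enumerate}
\end{theorem}

We make two comments before the proof. First, a memoryless $\nu$ with a unique most likely letter is non-flat and has $t_0=0$. So part (b) contains Theorem~\ref{thm:old}, and shows that its other three uniqueness conditions and its condition $h_\mu<h_\uu$ are not needed for an LDP.

Second, the case $h_\mu>h_\uu$ has a rate function of a different shape. By \eqref{eq:J}, $J(\log|\cX|)=0$, whereas $J(t)\to I(h_\uu)>0$ as $t\uparrow\log|\cX|$. The rate function is then discontinuous and non-convex, so it cannot be recovered from the moments by a Legendre transform.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\it Part (a):} Write $h=h(t)$ and define
\begin{equation}\label{eq:yn}
y_n=\frac1\alpha\log\frac{\alpha\sqrt{2\pi n\Lambda''(\alpha)}}{\bar c(\alpha)},
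\qquad\text{so that}\qquad
A_n(t)=\frac{c(\beta)\,e^{nK(\beta)-\beta(nh+y_n)}}{|\beta|\sqrt{2\pi nK''(\beta)}} .
\end{equation}
Fix $\epsilon>0$ and put $\ell_\pm=nh+y_n\pm(d+\epsilon)$. Since $y_n=O(\log n)$, the Gaussian factors at $\ell_\pm$ in Lemma~\ref{lem:tails} and in \eqref{eq:count} tend to one. Since $\Lambda(\alpha)+\alpha h=t$, formula \eqref{eq:count} gives
\begin{equation}\label{eq:bracket}
N_n(\ell_-)\le e^{nt}(e^{-\alpha\epsilon}+o(1)),\qquad N_n(\ell_+)\ge e^{nt}(e^{\alpha\epsilon}-o(1)).
\end{equation}
By \eqref{eq:sandwich}, for large $n$ and every tie-breaking rule,
\[
\{L_n\le\ell_-\}\subset\{G_n\le e^{nt}\}\subset\{L_n\le\ell_+\}.
\]
Thus $P_n(t)$ lies between the corresponding tails of $L_n$ at $\ell_-$ and at $\ell_+$. By Lemma~\ref{lem:tails}(b) with $\eta=\mu$, and by \eqref{eq:yn}, these tails equal
\[
A_n(t)\,e^{\mp\beta(d+\epsilon)}(\vartheta_\pm+o(1))\quad\text{at }\ell_\pm,\qquad|\log\vartheta_\pm|\le|\beta|d .
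\]
All estimates are uniform on compact sets of atypical $t$. Letting $\epsilon\downarrow0$ proves (a).

{\it Part (b):} Let $s_n(h)=\max\{t_0,\frac1n\log N_n(nh)\}$. These functions are nondecreasing, with values in $[t_0,\log|\cX|]$. By \eqref{eq:logcount}, they converge to $s$ on $(h_-,h_\uu)$. On that interval $s$ is continuous and sweeps out $(t_0,\log|\cX|)$, so monotonicity implies that $s_n\to s$ uniformly on $\RR$. By \eqref{eq:sandwich},
\[
s_n\big((L_n-1)/n\big)\le\max\{t_0,g_n\}\le s_n(L_n/n).
\]
Hence $\max\{t_0,g_n\}-s(L_n/n)\to0$ uniformly over all strings.

The function $K$ is finite and differentiable on $\RR$. By the G\"artner--Ellis theorem, $L_n/n$ satisfies the LDP with good rate function $I$. By the contraction principle, $s(L_n/n)$ satisfies it with rate function \eqref{eq:J}. A uniformly vanishing perturbation does not change an LDP, which proves (b). The three results used here are~\cite[Theorems 2.3.6, 4.2.1 and 4.2.13]{dz}.
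\end{proof}

The LDP determines the moments up to a factor $e^{o(n)}$. Because \eqref{eq:count} is uniform in $\ell$, we can find them as precisely as the tails.

\begin{corollary}[moments]\label{cor:moments}
Assume the hypotheses of Theorem~\ref{thm:main}, and let $\rho>0$. If $h_\mu<h_\uu$, let $\alpha>0$ be the unique solution of $K'(\rho\alpha)=-\Lambda'(\alpha)$, and put $\beta=\rho\alpha$. Then
\begin{equation}\label{eq:moments}
\EE[G_n^\rho]=\vartheta_n\,\frac{c(\beta)}{\sqrt{1+\rho K''(\beta)/\Lambda''(\alpha)}}
\left(\frac{\bar c(\alpha)}{\alpha\sqrt{2\pi n\Lambda''(\alpha)}}\right)^{\rho}e^{n(\rho\Lambda(\alpha)+K(\beta))},
\end{equation}
where $|\log\vartheta_n|\le\beta d+o(1)$. If $h_\mu>h_\uu$, then $|\cX|^{-n\rho}\,\EE[G_n^\rho]\to1$. If $h_\mu=h_\uu$, the limit is instead $\EE\big[\Phi\big(Z\sqrt{K''(0)/\Lambda''(0)}\big)^\rho\big]$, with $Z$ standard normal.
\end{corollary}
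\begin{proof}
Let $h_\mu<h_\uu$. On $[0,\infty)$, the function $K'(\rho\alpha)+\Lambda'(\alpha)$ increases strictly from $h_\mu-h_\uu<0$ to $h_+-h_->0$. So $\alpha$ exists and is unique. By \eqref{eq:sandwich}, $G_\nu(x)$ has the form \eqref{eq:count} with $\ell=L(x)$, uniformly in $x$. We raise this to the power $\rho$ and absorb $e^{\beta L(x)}$ into the tilt $\QQ_\beta$ of $\mu$. With $Y_n=L_n-nK'(\beta)$, the result is
\[
\EE[G_n^\rho]=\left(\frac{\bar c(\alpha)e^{n\Lambda(\alpha)}}{\alpha\sqrt{2\pi n\Lambda''(\alpha)}}\right)^{\rho}
Z_n(\beta)\;\EE_{\QQ_\beta}\Big[\big(\vartheta e^{-Y_n^2/(2n\Lambda''(\alpha))}+o(1)\big)^\rho\Big].
\]
Here $|\log\vartheta^\rho|\le\beta d$. By Lemma~\ref{lem:tails}(a), the $\QQ_\beta$-expectation of $e^{-\rho Y_n^2/(2n\Lambda''(\alpha))}$ tends to $(1+\rho K''(\beta)/\Lambda''(\alpha))^{-1/2}$. This proves \eqref{eq:moments}.

For the other cases, Lemma~\ref{lem:tails}(a) with $\eta=\uu$ and $\beta=0$, together with \eqref{eq:sandwich}, gives
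\[
|\cX|^{-n}G_\nu(x)=\Phi\big((L(x)-nh_\uu)/\sqrt{n\Lambda''(0)}\big)+o(1)
\]
uniformly in $x$. The same lemma with $\eta=\mu$, and bounded convergence, finish the proof.
\end{proof}

\section{The Role of Ties}\label{sec:ties}
Theorem~\ref{thm:main} leaves two things undetermined: a bounded factor when $d>0$, and the behavior below $t_0$. Both can depend on the order of tied strings. In this section ties are broken lexicographically, as in~\cite{slbm}, except in Proposition~\ref{prop:example}.

\subsection{Lattice models}
\begin{definition}[tie profile]
Let $\tau$ and $\gamma$ be distributions of full support on $\cX$. Their tie profile $F_{\tau,\gamma}$ is the continuous increasing bijection of $[0,1]$ such that, for all $k$ and $w\in\cX^k$,
\begin{equation}\label{eq:F}
F_{\tau,\gamma}\big(\tau^k\{w':w'\le w\}\big)=\gamma^k\{w':w'\le w\}.
\end{equation}
Here $\tau^k$ and $\gamma^k$ are product measures, and $\le$ is the lexicographic order.
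\end{definition}
To construct it, subdivide $[0,1]$ repeatedly in the proportions $\tau$, and select a subinterval at each stage independently according to $\gamma$. Then $F_{\tau,\gamma}$ is the distribution function of the limiting point. If $\tau=\gamma$, it is the identity. Otherwise it is singular, by the strong law of large numbers for the digits; compare~\cite{salem}. For the tilts \eqref{eq:tilts} with $K'(\beta)=-\Lambda'(\alpha)$, we have $\tau=\gamma$ exactly when $\mu$ is a tilt of $\nu$.

\begin{theorem}[exact tails for lattice models]\label{thm:lattice}
Let $\mu$ and $\nu$ be memoryless with full support, let $\nu$ have span $d>0$, and let ties be broken lexicographically. Fix an atypical $t\in(t_0,\log|\cX|)$, and let $F=F_{\tau,\gamma}$ for the tilts given by \eqref{eq:params} and \eqref{eq:tilts}. Let $\Theta$ be the $d$-periodic function given on one period by
\[
\Theta(y)=|\beta|d\,e^{\beta y}\cdot
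\begin{cases}b_\beta+1-F(v),&\beta>0,\\ b_{|\beta|}+F(v),&\beta<0,\end{cases}
\qquad\text{where }e^{\alpha y}=\alpha d\,(b_\alpha+v),\quad v\in[0,1].
\]
Then $\Theta$ is continuous and positive. With $y_n$ as in \eqref{eq:yn} and any letter $a$,
\[
P_n(t)=\Big(\Theta\big(y_n+nh(t)+n\log\nu(a)\big)+o(1)\Big)A_n(t).
\]
\end{theorem}

The proof needs the position of $X^n$ among the strings tied with it. Call $\{x\in\cX^n:L(x)=\ell\}$ the level $\ell$, and let $D_n(\ell)$ be its size. Put
\[
U_n=\frac{G_n-N_n(L_n^-)}{D_n(L_n)}\in(0,1].
\]

\begin{lemma}[position within a level]\label{lem:position}
Let $\mu$, $\nu$ and the ties be as in Theorem~\ref{thm:lattice}. Suppose $K'(\beta)=-\Lambda'(\alpha)=h$, and let $\tau,\gamma$ be as in \eqref{eq:tilts}. For every $C$,
\[
\PP(U_n\le v\mid L_n=\ell)\to F_{\tau,\gamma}(v)
\]
uniformly for $v\in[0,1]$ and for levels with $|\ell-nh|\le C\sqrt n$.
\end{lemma}
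\begin{proof}
Fix $w\in\cX^k$. In the stated range, $\phi_n(\ell)$ is bounded away from zero. So Lemma~\ref{lem:tails}(c) gives
\[
\PP(X^k=w\mid L_n=\ell)=\mu(w)\frac{\PP(L_{n-k}=\ell-L(w))}{\PP(L_n=\ell)}\longrightarrow\mu(w)e^{\beta L(w)-kK(\beta)}=\gamma^k(w).
\]
The same computation under $\uu$ shows that the fraction of the level that begins with $w$ tends to $\tau^k(w)$.

The strings whose prefix of length $k$ is at most $w$ form an initial segment of the level. Hence the graph of the conditional distribution function of $U_n$ passes within $o(1)$ of each of the points prescribed by \eqref{eq:F}. These points have distinct abscissae, and consecutive ordinates differ by at most $(\max_a\gamma(a))^k$. By monotonicity, the two distribution functions differ by at most $3(\max_a\gamma(a))^k+o(1)$. Now let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Since $b_\alpha+1=e^{\alpha d}b_\alpha$, the variable $y$ sweeps out an interval of length $d$ as $v$ runs over $[0,1]$. The same identity for $b_{|\beta|}$ shows that the values of $\Theta$ at $v=0$ and $v=1$ agree. So $\Theta$ is well defined, continuous and positive.

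Let $M=\lfloor e^{nt}\rfloor$, let $\ell$ be the level of the $M$-th guess, and put
\[
v=\frac{M-N_n(\ell^-)}{D_n(\ell)},\qquad y=y_n+nh(t)-\ell .
\]
By \eqref{eq:bracket}, $y=O(1)$. Lemma~\ref{lem:tails}(c) under $\uu$ gives $D_n(\ell)\sim\alpha d\,e^{nt-\alpha y}$ and $N_n(\ell^-)\sim b_\alpha D_n(\ell)$. Since $M\sim e^{nt}$, it follows that
\begin{equation}\label{eq:phase}
e^{\alpha y}=\alpha d\,(b_\alpha+v)(1+o(1)).
\end{equation}
The same lemma under $\mu$ gives
\[
\PP(L_n=\ell)\sim|\beta|d\,e^{\beta y}A_n(t),\qquad
\PP\big(\beta(L_n-\ell)>0\big)\sim b_{|\beta|}\,\PP(L_n=\ell).
\]
The event $\{G_n\le M\}$ is the disjoint union of $\{L_n<\ell\}$ and $\{L_n=\ell,\ U_n\le v\}$. Lemma~\ref{lem:position}, formula \eqref{eq:phase} and the uniform continuity of $\Theta$ therefore give $P_n(t)=(\Theta(y)+o(1))A_n(t)$. Finally, $\ell\equiv-n\log\nu(a)$ modulo $d$.
\end{proof}

\begin{corollary}[exact moments for lattice models]
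Let $\mu$, $\nu$ and the ties be as in Theorem~\ref{thm:lattice}, and let $h_\mu<h_\uu$. Take $\alpha,\beta$ from Corollary~\ref{cor:moments} and $\tau,\gamma$ from \eqref{eq:tilts}. Then, in \eqref{eq:moments},
\[
\vartheta_n\to(\alpha d)^\rho\int_0^1(b_\alpha+v)^\rho\,\mathrm{d}F_{\tau,\gamma}(v).
\]
\end{corollary}
\begin{proof}
We have $G_n=N_n(L_n^-)+U_nD_n(L_n)$. By Lemma~\ref{lem:tails}(c), we may therefore take $\vartheta=\alpha d\,(b_\alpha+U_n)$ in the proof of Corollary~\ref{cor:moments}. Tilting does not change the conditional law given $L_n$. By Lemmas~\ref{lem:tails}(a) and~\ref{lem:position}, under $\QQ_\beta$ the pair $(Y_n/\sqrt n,U_n)$ converges in law to an independent pair whose second component has distribution function $F_{\tau,\gamma}$. Bounded convergence gives the claim.
\end{proof}

\subsection{Below the residual entropy}
Strings of rank $e^{nt}$ with $t<t_0$ all have $L/n$ close to $h_-$. The normalized log-probability no longer locates them in the list, so the proof of Theorem~\ref{thm:main}(b) does not apply. For Markov chains we replace it by a combinatorial argument.

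\begin{theorem}[full LDP for Markov chains]\label{thm:markov}
Let $\mu$ and $\nu$ be positive Markov chains, and let ties be broken lexicographically.
\begin{enumerate}
\item[(a)] There is an integer $p\ge1$ such that, along each residue class $n\equiv r\pmod p$, the sequence $g_n$ satisfies the LDP on $[0,\log|\cX|]$. The rate function $J_r$ is piecewise linear on $[0,t_0)$, with jumps and the value $+\infty$ allowed. If $\nu$ is non-flat, then $J_r=J$ on $[t_0,\log|\cX|]$.
\item[(b)] If $\mu$ and $\nu$ are memoryless, one can take $p=1$. Let $\mathcal A$ be the set of most likely letters of $\nu$, let $m=|\mathcal A|$, and let $a_1$ be the first letter of $\mathcal A$. If $m\ge2$, the rate function on $[0,\log m]$ is
\begin{equation}\label{eq:linear}
\frac{t}{\log m}\log\frac1{\mu(\mathcal A)}+\Big(1-\frac{t}{\log m}\Big)\log\frac1{\mu(a_1)} .
\end{equation}
\end{enumerate}
\end{theorem}

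We use a standard consequence of the Perron--Frobenius theorem.
\begin{lemma}\label{lem:pf}
Let $B$ be a nonnegative square matrix, and let $u,v$ be nonnegative vectors. There are integers $p\ge1$ and $j_0\ge2$ such that, on each residue class of $j\ge j_0$ modulo $p$, either $u^\top B^jv$ is identically zero, or it equals $\exp\{\sigma j+O(\log j)\}$ for some real $\sigma$.
\end{lemma}
\begin{proof}
Choose $p$ so that each irreducible diagonal block of $B^p$ is primitive or zero. For $j=r+pk$, consider the nonzero blocks that lie on a path, in the graph of $B^p$, from the support of $u^\top B^r$ to the support of $v$. If there are none, the sequence vanishes eventually. Otherwise it equals, up to polynomial factors, the $k$-th power of their largest Perron root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
On a compact interval, the LDP with rate function $J_r$ is equivalent to the following local statement~\cite[Theorems 4.1.11 and 4.1.18]{dz}. For each $t$, both the lower and the upper limit in $n$ of
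\begin{equation}\label{eq:locallimit}
\tfrac1n\log\PP(|g_n-t|<\epsilon)
\end{equation}
tend to $-J_r(t)$ as $\epsilon\downarrow0$.

Let $\nu$ be non-flat. For $t>t_0$, the local statement holds along the whole sequence, with value $J(t)$, by Theorem~\ref{thm:main}(b). It also holds at $t_0$. Indeed, the event in \eqref{eq:locallimit} then lies between $\{t_0<g_n<t_0+\epsilon\}$ and $\{\max\{t_0,g_n\}<t_0+\epsilon\}$, and $J$ is right-continuous at $t_0$. It remains to treat $t<t_0$ for non-flat $\nu$, and all $t$ for flat $\nu$.

{\it Step 1: the top of the list.} Let $k\ge1$ be a common order of the chains. Form the graph on $\cX^k$ whose edges append a letter $a$ to $x$ and drop the first letter, at cost $-\log\nu(a|x)$. Let $h_*$ be the least mean cost of a cycle. After $h_*$ is subtracted from each cost there are no negative cycles. So shortest-path distances give a function $\psi$ on $\cX^k$ such that every edge $e$ has
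\[
\zeta(e):=\mathrm{cost}(e)-h_*+\psi(\text{start of }e)-\psi(\text{end of }e)\ge0 .
\]
Define the excess $E(x)=L(x)-|x|h_*$. For $|x|\ge k$, it is the sum of $\zeta$ along the path of $x$, plus a term that depends only on the first $k$ and last $k$ letters. Therefore $E$ takes finitely many values below any given bound, and $E(xy)\ge E(x)-C_0$ for a constant $C_0$.

If $\nu$ is non-flat, $e^{\Lambda(\alpha)+\alpha h_*}$ is the Perron root of the matrix with entries $e^{-\alpha\zeta(e)}$. As $\alpha\to\infty$, it decreases to the spectral radius $\varrho\ge1$ of the adjacency matrix of the edges with $\zeta=0$. Hence $h_*=h_-$ and $t_0=\log\varrho$. At least $\varrho^{n-k}$ strings of length $n$ use only these edges, and their excess is bounded. If $\nu$ is flat, all cycles have mean $h_*$, so $\zeta\equiv0$ and every string has bounded excess.

Thus, for some $C_1$, the set $\mathcal S_n=\{x\in\cX^n:E(x)\le C_1\}$ has at least $e^{(n-k)t_0}$ elements, and equals $\cX^n$ in the flat case. It is an initial segment of the list. For the remaining values of $t$, for small $\epsilon$ and large $n$, the event in \eqref{eq:locallimit} therefore implies $X^n\in\mathcal S_n$.

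{\it Step 2: the rank of a string.} Let the state $q(x)$ of a string consist of $E(x)$ and the last $k$ letters of $x$, or all of $x$ if it is shorter. Keep only the states with excess at most $C_0+C_1$. These form a finite deterministic automaton that can read every string in $\mathcal S_n$. The probability $\mu(a|x)$ depends only on the edge that reads $a$ from $q(x)$.

For $E_0\le C_1$, let $M_{q,E_0}(j)$ count the words of length $j$ that lead from $q$ to a state of excess $E_0$. We set it to zero if $q$ was discarded. If $x\in\cX^n$ has excess $E_0$, sorting the earlier strings of its level by their first difference from $x$ gives
\begin{equation}\label{eq:rank}
G_\nu(x)=1+\sum_{E'<E_0}M_{q(\varnothing),E'}(n)+\sum_{i=1}^n\sum_{a<x_i}M_{q(x_1\cdots x_{i-1}a),E_0}(n-i).
\end{equation}
By Lemma~\ref{lem:pf}, there is a $p_0$ such that $\log(1+M_{q,E_0}(j))=\sigma j+O(\log(j+2))$, where $\sigma\ge0$ depends only on $q$, $E_0$ and $j\bmod p_0$.

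Now add to the state a clock that records the length modulo $p_0$. The sum \eqref{eq:rank} has $O(n)$ terms. So, once $E_0$ and $n\bmod p_0$ are fixed, there are nonnegative constants $\sigma_0$ and $\sigma(e)$, one for each edge $e$ of the clocked automaton, with
\begin{equation}\label{eq:maxrank}
\log G_\nu(x)=\max\Big\{\sigma_0n,\ \max_{1\le i\le n}\sigma(\text{$i$-th edge of }x)\,(n-i)\Big\}+O(\log n).
\end{equation}
As $\sigma(e)\ge0$, only the first use of each edge matters in this maximum.

{\it Step 3: first uses.} List the distinct edges used by $x$ in order of first use, as $e_1,\dots,e_j$. Let $\Delta_i$ be the number of steps strictly between the first uses of $e_i$ and $e_{i+1}$, and let $\Delta_j$ be the number of steps after the first use of $e_j$. Then $n=j+\sum_i\Delta_i$. The probability of a given list, given gaps and given final excess $E_0$ is
\begin{equation}\label{eq:product}
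\prod_{i=1}^j\mu(e_i)\;u_i^\top B_i^{\Delta_i}v_i .
\end{equation}
Here $\mu(e)$ is the conditional probability attached to $e$, and $B_i$ is the matrix of these probabilities restricted to the edges $e_1,\dots,e_i$. The vector $u_i$ indicates the end of $e_i$. The vector $v_i$ indicates the start of $e_{i+1}$ for $i<j$, and the states of excess $E_0$ for $i=j$.

Only finitely many triples $(u_i,B_i,v_i)$ occur. Choose $p$ and $j_0$ in Lemma~\ref{lem:pf} to serve them all, with $p$ a multiple of $p_0$. Call a gap long if it is at least $j_0$. A \emph{pattern} records $E_0$, the list of edges, which gaps are long, the value of each short gap, and the residue modulo $p$ of each long gap. There are finitely many patterns, and each determines $n\bmod p$.

Within one pattern, \eqref{eq:product} is either always zero or always positive. Discard the patterns of the first kind. Discard also those with no long gap, which occur for only finitely many $n$. For each remaining pattern, \eqref{eq:product} equals $\exp\{-\sum_i\kappa_i\Delta_i+O(\log n)\}$ for constants $\kappa_i$. On the corresponding event, \eqref{eq:maxrank} gives
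\[
g_n=\Psi(\Delta/n)+O\Big(\frac{\log n}{n}\Big),\qquad
\Psi(\delta)=\max\Big\{\sigma_0,\ \max_{i\le j}\sigma(e_i)(\delta_i+\dots+\delta_j)\Big\}.
\]
Let $\Sigma$ be the simplex of probability vectors supported on the long gaps. For $n$ in the residue class of the pattern, there are polynomially many admissible vectors $\Delta/n$, and their Hausdorff distance from $\Sigma$ is $O(1/n)$. By continuity of $\Psi$ and compactness of $\Sigma$, the local statement holds along $n\equiv r$ with
\[
J_r(t)=\min_{\text{patterns of class }r}\ \min\Big\{\sum_i\kappa_i\delta_i:\ \delta\in\Sigma,\ \Psi(\delta)=t\Big\}.
\]
Splitting $\Sigma$ into the polytopes on which $\Psi$ is affine expresses $J_r$ as a finite minimum of values of linear programs with parameter $t$. Hence $J_r$ is piecewise linear, and (a) is proved.

{\it Step 4: memoryless sources.} Here $t_0=\log m$, so the case $m=1$ is Theorem~\ref{thm:main}(b). Let $m\ge2$. For $0\le j\le n$, the first $m^j$ guesses are the strings $a_1^{n-j}w$ with $w\in\mathcal A^j$. Hence
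\[
\PP(G_n\le m^j)=\mu(a_1)^{n-j}\mu(\mathcal A)^j,
\]
and $-\frac1n\log\PP(g_n\le t)$ converges to \eqref{eq:linear} on $[0,t_0]$. That function is continuous and strictly decreasing. This gives the local statement along the whole sequence for $t<t_0$, and also at $t_0=\log|\cX|$ if $\nu$ is flat. If $\nu$ is non-flat, the value at $t_0$ is $I(h_-)=-\log\mu(\mathcal A)$, which agrees with \eqref{eq:linear}.
\end{proof}

Neither the truncation in Theorem~\ref{thm:main}(b) nor the period in Theorem~\ref{thm:markov}(a) can be removed.

\begin{proposition}[failure of the LDP]\label{prop:example}
There are a memoryless $\mu$ of full support and a positive first-order Markov chain $\nu$, on six letters, such that $g_n$ satisfies no LDP, whatever the tie-breaking rule.
\end{proposition}
\begin{proof}
Let $\nu'$ be the chain on $\{1,2,3\}$ with initial law $(0.3,0.3,0.4)$ and the transition matrix $Q$ below. With $v=(1,2/3,1)$, put $R_{ij}=Q_{ij}v_j/(0.6\,v_i)$:
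\[
Q=\begin{pmatrix}0.05&0.9&0.05\\0.4&0.3&0.3\\0.2&0.2&0.6\end{pmatrix},\qquad
R=\begin{pmatrix}1/12&1&1/12\\1&1/2&3/4\\1/3&2/9&1\end{pmatrix}.
\]
A string $y$ of length $n$ has score
\[
\frac{\nu'(y)}{0.6^{\,n-1}}=\nu'(y_1)\frac{v_{y_1}}{v_{y_n}}\prod_{i<n}R_{y_iy_{i+1}} .
\]
The string $33\cdots3$ scores $0.4$, and any other string beginning with $3$ scores at most $0.2$. Strings beginning with $2$ score at most $0.3$. The string $1212\cdots$ scores $0.45$ for even $n$ and $0.3$ for odd $n$. Any other string beginning with $1$ scores at most $0.45\cdot\frac34<0.4$. So the unique most likely string is $1212\cdots$ for even $n$, and $33\cdots3$ for odd $n$.

On $\{1,2,3\}\times\{0,1\}$, let $\nu$ be the product of $\nu'$ with fair bits. Let $\mu$ be the product of the memoryless source $(0.1,0.1,0.8)$ with fair bits. The first $2^n$ guesses pair the most likely string of $\nu'$ with all bit strings, and they are equally likely under $\mu$. For $M\le2^n$, therefore, $\PP(G_n\le M)$ equals $M(0.05)^n$ for even $n$ and $M(0.4)^n$ for odd $n$.

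Suppose an LDP held with rate function $\tilde J$. The upper bound on $\{0\}$, along odd $n$, would give $-\tilde J(0)\ge\log0.4$. The lower bound on $[0,\epsilon)$, along even $n$, would give $-\tilde J(0)\le\log0.05+\epsilon$. These are incompatible for small $\epsilon$.
\end{proof}

\section{Applications to One-to-One Coding}\label{sec:codes}
An optimal one-to-one code for $\nu$ maps the $j$-th guess to the $j$-th of the binary words $\varnothing,0,1,00,\dots$. Its codeword length is $l_n=\lfloor\log_2G_n\rfloor$. Since $\{l_n\ge k\}=\{G_n>2^k-1\}$, Theorem~\ref{thm:main}(a) gives the prefactor of the overflow probability, whose exponent was found for memoryless sources in~\cite[Theorem 3]{slbm}. The next result concerns typical lengths. For its matched counterparts, see~\cite{sv,kv}.

\begin{theorem}[length of a mismatched one-to-one code]
Assume the hypotheses of Theorem~\ref{thm:main}, and let $h_\mu<h_\uu$. Define $\alpha_*>0$ by $-\Lambda'(\alpha_*)=h_\mu$, and put $t_*=s(h_\mu)$ and $V_*=\alpha_*^2K''(0)$. For fixed $\epsilon\in(0,1)$, let $k_n(\epsilon)$ be the least integer $k$ with $\PP(l_n>k)\le\epsilon$. Then
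\begin{align*}
\EE[l_n]\log2&=nt_*-\tfrac12\log n+O(1),\\
k_n(\epsilon)\log2&=nt_*+\sqrt{nV_*}\,\Phi^{-1}(1-\epsilon)-\tfrac12\log n+O(1).
\end{align*}
\end{theorem}
\begin{proof}
Put $Y_n=L_n-nh_\mu$. Lemma~\ref{lem:partition}(a) near $z=0$ is the hypothesis of Hwang's quasi-powers theorem~\cite{hwang}. That theorem gives $\EE[Y_n]=O(1)$ and $\EE[Y_n^2]=O(n)$, and shows that the distribution function of $Y_n/\sqrt{nK''(0)}$ is uniformly within $O(n^{-1/2})$ of $\Phi$.

For small $\delta>0$, on the event $|Y_n|\le\delta n$, formulas \eqref{eq:sandwich} and \eqref{eq:logcount} and a Taylor expansion of $s$ give
\[
\log G_n=nt_*+\alpha_*Y_n-\tfrac12\log n+O(1+Y_n^2/n).
\]
The complementary event has exponentially small probability, and on it all terms are $O(n)$. Taking expectations proves the first formula.

For the second, let $\ell_\pm=nh_\mu+\sqrt{nK''(0)}\,\Phi^{-1}(1-\epsilon)\pm C$. If $C$ is a large constant, then $\PP(L_n>\ell_+)<\epsilon<\PP(L_n>\ell_-)$ for large $n$. Since $\{L_n>\ell\}=\{G_n>N_n(\ell)\}$, the number $k_n(\epsilon)$ lies between $\log_2N_n(\ell_-)$ and $\log_2N_n(\ell_+)$, up to $O(1)$. Now apply \eqref{eq:logcount} and the same expansion of $s$.
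\end{proof}

For memoryless sources, let $\Pi=T(\nu,\alpha_*)$ be the projection of $\mu$. Then $t_*=H(\Pi)$ is the rate found in~\cite{slbm}, and $V_*$ is the variance of $\log\Pi(X)$ under $\mu$. In general $t_*\le\Lambda(1)+h_\mu=h_\mu$, and $h_\mu$ is the rate of the Shannon prefix code for $\nu$. So the comparison made in~\cite{slbm}, that mismatch costs a one-to-one code no more than it costs a prefix code, remains true with fading memory.

\section{Conclusion}\label{sec:conclusion}
For sources of full support with fading memory and a non-flat model, we found the polynomial prefactor of the tails of mismatched guesswork at all atypical rates between the residual entropy and $\log|\cX|$. The formulas are exact for non-lattice models, and for memoryless pairs with lexicographic ties. Two questions remain. For lattice models with memory in either source, our tail estimate is only within a factor $e^{2|\beta|d+o(1)}$. Below the residual entropy, we have proved the LDP only for positive Markov chains with lexicographic ties, along residue classes. We do not know whether a similar statement holds there for hidden Markov sources.

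\begin{thebibliography}{99}
\bibitem{massey} J. L. Massey, ``Guessing and entropy,'' in \emph{Proc. IEEE ISIT}, 1994, p.~204.
\bibitem{arikan} E. Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{malone} D. Malone and W. G. Sullivan, ``Guesswork and entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{pfister} C.-E. Pfister and W. G. Sullivan, ``R\'enyi entropy, guesswork moments, and large deviations,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{hanawal} M. K. Hanawal and R. Sundaresan, ``Guessing revisited: A large deviations approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{cd} M. M. Christiansen and K. R. Duffy, ``Guesswork, large deviations, and Shannon entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{beirami} A. Beirami, R. Calderbank, M. M. Christiansen, K. R. Duffy, and M. M\'edard, ``A characterization of guesswork on swiftly tilting curves,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
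\bibitem{girish} A. Girish, A. P. Motter, and E. Telatar, ``Tail exponents of conditional guesswork via the method of types,'' arXiv:2608.17949, 2026.
\bibitem{cohen} A. Cohen, ``Importance sampling for event discovery via guesswork,'' arXiv:2606.24537, 2026.
\bibitem{longo} I. Csisz\'ar and G. Longo, ``On the error exponent for source coding and for testing simple statistical hypotheses,'' \emph{Studia Sci. Math. Hungar.}, vol.~6, 1971.
\bibitem{hayashi} M. Hayashi, ``Semi-finite length analysis for information theoretic tasks,'' arXiv:1811.00262, 2018.
\bibitem{sundaresan} R. Sundaresan, ``Guessing under source uncertainty,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{mariona} A. Mariona, H. Esfahanizadeh, R. G. L. D'Oliveira, and M. M\'edard, ``A non-asymptotic analysis of mismatched guesswork,'' arXiv:2305.03850, 2023.
\bibitem{miyamoto} H. K. Miyamoto, R. Combes, and S. Yang, ``Mismatched exponents for deterministic and randomised noise-guessing decoding,'' arXiv:2606.26954, 2026.
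\bibitem{slbm} S. Salamatian, L. Liu, A. Beirami, and M. M\'edard, ``Mismatched guesswork,'' arXiv:1907.00531, 2019.
\bibitem{br} R. R. Bahadur and R. Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol.~31, 1960.
\bibitem{gh} Y. Guivarc'h and J. Hardy, ``Th\'eor\`emes limites pour une classe de cha\^{\i}nes de Markov et applications aux diff\'eomorphismes d'Anosov,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~24, 1988.
\bibitem{pp} W. Parry and M. Pollicott, \emph{Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics}, Ast\'erisque 187--188, 1990.
\bibitem{vaaler} J. D. Vaaler, ``Some extremal functions in Fourier analysis,'' \emph{Bull. Amer. Math. Soc.}, vol.~12, 1985.
\bibitem{cuneo} N. Cuneo and R. Raqu\'epas, ``Large deviations of return times and related entropy estimators on shift spaces,'' \emph{Commun. Math. Phys.}, vol.~405, 2024.
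\bibitem{salem} R. Salem, ``On some singular monotonic functions which are strictly increasing,'' \emph{Trans. Amer. Math. Soc.}, vol.~53, 1943.
\bibitem{rigo} P. B. A. Lecomte and M. Rigo, ``Numeration systems on a regular language,'' \emph{Theory Comput. Syst.}, vol.~34, 2001.
\bibitem{seneta} E. Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed. Springer, 1981.
\bibitem{dz} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{sv} W. Szpankowski and S. Verd\'u, ``Minimum expected length of fixed-to-variable lossless compression without prefix constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{kv} I. Kontoyiannis and S. Verd\'u, ``Optimal lossless data compression: Non-asymptotics and asymptotics,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{hwang} H.-K. Hwang, ``On convergence rates in the central limit theorems for combinatorial structures,'' \emph{European J. Combin.}, vol.~19, 1998.
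\end{thebibliography}

\end{document}
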